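# Semiconvexity of Distance Functions: Optimal Modulus in Banach Spaces and Sharp Stability in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A closed subset of a Hilbert space is known to be $r$-prox-regular exactly when its distance function is semiconvex with suitable constants. We extend this characterization, with the optimal modulus, to uniformly smooth Banach spaces that need not be uniformly convex. We then study its stability in a Hilbert space of dimension $n\le\infty$. If the semiconvexity inequality holds up to an error $\varepsilon>0$ and $24\sqrt{\varepsilon r}\le\eta\le r/2$, the set lies within Hausdorff distance $O\big(\varepsilon r/\eta+\varepsilon\log\min\{n,r/\varepsilon\}\big)$ of an $(r-\eta)$-prox-regular set. For $n\ge3$ this is optimal up to an absolute factor. So is the lower limit on $\eta$: for small $\varepsilon/r$ and $\eta\le\sqrt{\varepsilon r}/20$, the worst-case distance is at least $\varepsilon^{1/4}r^{3/4}/100$.

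**Keywords** Prox-regularity · Distance function · Semiconvexity · Uniform smoothness · Hyers–Ulam stability

**Mathematics Subject Classification (2010)** 49J52 · 49J53 · 46B20

## 1 Introduction

Prox-regular sets take the place of convex sets in sweeping processes, constrained optimization and geometric inference. Much of their theory is expressed through the distance function $d_S$ (see [7, 10, 17]).

Nacry and Thibault [15, Theorem 4] proved that a closed subset $S$ of a Hilbert space is $r$-prox-regular if and only if, for each $0<s<r$, the function $d_S$ is $(r-s)^{-1}$-semiconvex on the convex subsets of $\{d_S<s\}$. They also showed that local semiconvexity on $\{d_S<r\}$ suffices. An earlier approach is due to Balashov [1], and a qualitative version on manifolds with two-sided curvature bounds to Kapovitch and Lytchak [14]. The covering by balls used in [15] was generalized in [16]. In Banach spaces, the results of [2, 4, 13] assume uniform convexity as well as uniform smoothness.

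We strengthen the theorem of [15] in two ways. First, we prove it in every uniformly smooth Banach space, with the best possible modulus. The midpoint inequality then holds for every segment centered in $\{d_S<r\}$, and a pointwise first-order condition suffices for the converse (Theorem 1).

Second, and mainly, we treat subsets of a Hilbert space of dimension $n\le\infty$ for which the inequality holds only up to an additive error $\varepsilon$. Exact characterizations say nothing about such sets, which include fine samples of smooth sets. For $n\ge3$ and $24\sqrt{\varepsilon r}\le\eta\le r/2$, we show that their largest possible distance to the class of $(r-\eta)$-prox-regular sets is
$$\varepsilon\Big(\frac r\eta+\log_2\min\Big\{n,\frac r\varepsilon\Big\}\Big)$$
up to absolute factors. The upper bound holds in every dimension. For $n\geq 3$, the worst case jumps from order $\sqrt{\varepsilon r}$ to order at least $\varepsilon^{1/4}r^{3/4}$ when $\eta$ falls below a small multiple of $\sqrt{\varepsilon r}$ (Theorem 3).

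For convex sets, this stability problem goes back to Hyers and Ulam [12]. The logarithm, the averaging behind it and the entropy example come from that theory (see [6, 9] and the references in [9]). Our approximating set is a double offset, a construction studied by Chazal, Cohen-Steiner, Lieutier and Thibert [5] for compact subsets of $\mathbb R^n$ with positive $\mu$-reach. Sets locally close to $m$-planes are approximated by submanifolds in [11], with constants depending on $m$. Midpoint defects are used in [3, 8] to estimate the reach from samples. The term $\varepsilon r/\eta$ and the jump have no counterpart for convex sets; we obtain both from helices.

Section 2 fixes the notation, and Section 3 deals with Banach spaces. The approximating set is built in Section 4. Section 5 gives the lower bounds and the main theorem.

## 2 Notation and Preliminaries

In what follows, $X\neq\{0\}$ is a real Banach space and $\mathcal H$ is a real Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. The letter $S$ denotes a nonempty closed set, and $r>0$ is real. We put
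$$U_r(S):=\{d_S<r\},\qquad \mathrm{Tube}_r(S):=U_r(S)\setminus S,\qquad \mathrm{Exte}_r(S):=\{d_S\ge r\},$$
with the convention $d_\emptyset=+\infty$. The Hausdorff distance is $\mathrm{haus}(S,C)=\sup|d_S-d_C|$.

The modulus of smoothness of $X$ is the convex function
$$\rho_X(\tau):=\sup\big\{\tfrac12(\|u+h\|+\|u-h\|)-1:\ \|u\|=1,\ \|h\|\le\tau\big\}.$$
The space is *uniformly smooth* if $\rho_X(\tau)=o(\tau)$ as $\tau\downarrow0$. One has $\rho_{\mathcal H}(\tau)\le\tau^2/2$.

### 2.1 Prox-regular sets

A vector $v$ is a *proximal normal* to $S\subset\mathcal H$ at $x\in S$, written $v\in N(S;x)$, if $x$ is a nearest point of $S$ to $x+\tau v$ for some $\tau>0$. The set $S$ is *$r$-prox-regular* if
$$\langle v,x'-x\rangle\le\frac{\|v\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ v\in N(S;x).$$
We take the following facts from [15, Proposition 1, Remark 1 and Theorem 1(c)].

**Proposition 1** *A nonempty closed set $C\subset\mathcal H$ is $\rho$-prox-regular if and only if $d_C$ is $C^1$ on $\mathrm{Tube}_\rho(C)$. In that case the following hold.*

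(a) *Each $x\in U_\rho(C)$ has a unique nearest point $P_C(x)$ in $C$, and for $x,x'\in U_\rho(C)$,*
$$\|P_C(x)-P_C(x')\|\le\Big(1-\frac{d_C(x)+d_C(x')}{2\rho}\Big)^{-1}\|x-x'\|.$$

(b) *For each $x\in\mathrm{Tube}_\rho(C)$ there is $c$ with $\|c-x\|=\rho-d_C(x)$ and $d_C(c)=\rho$.*

(c) *If $\mathrm{Exte}_\rho(C)$ is nonempty, it is $\rho$-prox-regular.*

As in [2, 7], a set $S\subset X$ is called *$r$-proximally smooth* if $d_S$ is $C^1$ on $\mathrm{Tube}_r(S)$.

### 2.2 Semiconvexity up to an error

**Definition 1** Let $\sigma,\varepsilon\ge0$. A function $f$ is *$(\sigma,\varepsilon)$-semiconvex* on a set $U$ if
$$f(x)\le\tfrac12\big(f(x+h)+f(x-h)\big)+\tfrac\sigma2\|h\|^2+\varepsilon\quad\text{whenever }[x-h,x+h]\subset U.$$

For continuous $f$ and $\varepsilon=0$, this means that $f$ is $\sigma$-linearly semiconvex, in the sense of [15], on every convex subset of $U$.

For $S\subset\mathcal H$, let $\operatorname{def}_r(S)$ be the least $\varepsilon\ge0$ such that $d_S$ is $((r-s)^{-1},\varepsilon)$-semiconvex on $U_s(S)$ for every $s\in]0,r[$. Set also
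$$\Delta_\rho(S):=\inf\{\mathrm{haus}(S,C):\ C\text{ is }\rho\text{-prox-regular}\},$$
which is nondecreasing in $\rho$. By [15, Theorem 4], $S$ is $r$-prox-regular if and only if $\operatorname{def}_r(S)=0$.

### 2.3 Supergradients of the distance function

Let $S\subset\mathcal H$ and $t:=d_S(x)>0$. Denote by $G(x)$ the set of all $\xi\in\mathcal H$ such that
$$d_S^2(x+h)\le t^2+2t\langle\xi,h\rangle+\|h\|^2\quad\text{for all }h\in\mathcal H.\tag{1}$$
The function $\varphi:=\|\cdot\|^2-d_S^2=\sup_{p\in S}(2\langle\cdot,p\rangle-\|p\|^2)$ is convex and continuous, and $G(x)=(2x-\partial\varphi(x))/(2t)$. Hence $G(x)$ is nonempty, convex and weakly compact, and the directional derivative of $d_S$ is
$$d_S'(x;h)=\min_{\xi\in G(x)}\langle\xi,h\rangle.\tag{2}$$
In particular, $\|\xi\|\le1$ for all $\xi\in G(x)$.

## 3 Semiconvexity of the Distance Function in Banach Spaces

The first lemma turns an almost empty ball into a semiconvexity inequality. With $\varepsilon=0$, this device appears in [14, Proposition 4.1]; see also [13, Lemma 3.1].

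**Lemma 1** *Let $S\subset X$, $t:=d_S(x)<r$ and $\varepsilon\ge0$. If $\sup\{d_S(c):\|c-x\|\le r-t\}\ge r-\varepsilon$, then for all $h\in X$,*
$$d_S(x)\le\tfrac12\big(d_S(x+h)+d_S(x-h)\big)+(r-t)\,\rho_X\Big(\frac{\|h\|}{r-t}\Big)+\varepsilon.\tag{3}$$

*Proof* Put $R:=r-t$. The convex function $w\mapsto\frac12(\|w+h\|+\|w-h\|)$ is at most $R+R\rho_X(\|h\|/R)$ on the sphere of radius $R$, hence also on $B[0,R]$. Average the two inequalities $d_S(x\pm h)\ge d_S(c)-\|x-c\pm h\|$ and take the supremum over $c\in B[x,R]$. □

The next lemma is a standard use of Ekeland's principle. It parallels Vlasov's argument that $\delta$-suns are almost convex [18].

**Lemma 2** *Let $S\subset X$, $0<t_0\le t_1$ and $\mu>0$. Assume that*
$$\limsup_{z\to y}\frac{d_S(z)-d_S(y)}{\|z-y\|}\ge\mu\quad\text{whenever }t_0\le d_S(y)<t_1.$$
*Then $d(x,\mathrm{Exte}_{t_1}(S))\le(t_1-d_S(x))/\mu$ whenever $t_0\le d_S(x)\le t_1$.*

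*Proof* Let $f:=\max\{t_1-d_S,0\}$ and $0<\mu'<\mu$. Ekeland's principle gives $y$ such that
$$f(y)+\mu'\|y-x\|\le f(x)\quad\text{and}\quad f(z)+\mu'\|z-y\|\ge f(y)\ \text{ for all }z.$$
The first inequality gives $d_S(y)\ge t_0$. The second one and the assumption exclude $d_S(y)<t_1$. Thus $y\in\mathrm{Exte}_{t_1}(S)$ and $\|y-x\|\le f(x)/\mu'$. Let $\mu'\uparrow\mu$. □

For spaces that are also uniformly convex, the equivalence of proximal smoothness with supporting-ball conditions such as (d) below is known from [2, 4]. The proof here does not require nearest points to exist.

**Theorem 1** *Let $X$ be uniformly smooth and let $S\subset X$ be nonempty and closed. The following are equivalent.*

(a) *$S$ is $r$-proximally smooth;*

(b) *inequality (3) holds with $\varepsilon=0$ and $t=d_S(x)$ for all $x\in U_r(S)$ and all $h\in X$;*

(c) *for each $x\in\mathrm{Tube}_r(S)$,*
$$\liminf_{\tau\downarrow0}\ \frac1\tau\sup_{\|h\|\le\tau}\big(2d_S(x)-d_S(x+h)-d_S(x-h)\big)=0;$$

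(d) *$d(x,\mathrm{Exte}_r(S))=r-d_S(x)$ for each $x\in\mathrm{Tube}_r(S)$.*

*The implications* (c)⇒(d)⇒(b) *hold in every Banach space.*

*Proof* The implications (a)⇒(c) and (b)⇒(c) are immediate.

(c)⇒(d) Let $y\in\mathrm{Tube}_r(S)$ and $t:=d_S(y)$. For $0<\tau<t$, choose $p\in S$ with $\|y-p\|\le t+\tau^2$, and put $h:=\tau(y-p)/\|y-p\|$. Then $d_S(y-h)\le t-\tau+\tau^2$. By (c), $d_S(y+h)\ge t+\tau-o(\tau)$ along a sequence $\tau\downarrow0$. Lemma 2 with $\mu=1$ gives the inequality $\le$ in (d). The reverse inequality holds because $d_S$ is $1$-Lipschitz.

(d)⇒(b) The inequality is trivial for $x\in S$. Otherwise, take $e_k\in\mathrm{Exte}_r(S)$ with $\|x-e_k\|\to r-t$. The points $c_k\in[x,e_k]$ at distance $r-t$ from $x$ satisfy $d_S(c_k)\to r$, so Lemma 1 applies with $\varepsilon=0$.

(d)⇒(a) For $w\ne0$, let $j(w)$ be a unit functional norming $w$. Since $\|w-h\|\ge\|w\|-\langle j(w),h\rangle$, we have
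$$\|w+h\|\le\|w\|+\langle j(w),h\rangle+2\|w\|\rho_X(\|h\|/\|w\|).$$
Fix $x\in\mathrm{Tube}_r(S)$, put $t:=d_S(x)$, and take $e_k$ as above and $p_k\in S$ with $\|x-p_k\|\to t$. We have
$$r-\|x-e_k+h\|\le d_S(x+h)\le\|x-p_k+h\|.$$
Let $\xi$ and $\xi'$ be weak\* cluster points of $j(x-p_k)$ and $-j(x-e_k)$ respectively. Then for all $h$,
$$\langle\xi',h\rangle-2(r-t)\rho_X\Big(\frac{\|h\|}{r-t}\Big)\le d_S(x+h)-t\le\langle\xi,h\rangle+2t\rho_X\Big(\frac{\|h\|}t\Big).$$
Uniform smoothness forces $\xi=\xi'$. So $d_S$ is Fréchet differentiable at $x$, with a remainder $o(\|h\|)$ that is locally uniform in $x$. As $d_S$ is Lipschitz, this uniformity makes the derivative continuous. □

**Remark 1** The modulus in (b) cannot be lowered in any space. Indeed, $S:=X\setminus B(0,r)$ satisfies (d). For $\|x\|=r-t$ and $\|h\|\le\tau\le t$,
$$d_S(x)-\tfrac12\big(d_S(x+h)+d_S(x-h)\big)=\tfrac12(\|x+h\|+\|x-h\|)-\|x\|.$$
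The supremum of this quantity over such $x$ and $h$ is $(r-t)\rho_X(\tau/(r-t))$.

We can now identify the uniformly smooth spaces in which the linear form of the characterization survives. The case $X=\mathcal H$, $K=1$ is [15, Theorem 4].

**Corollary 1** *Let $X$ be uniformly smooth.*

(a) *Assume that $\rho_X(\tau)\le K\tau^2/2$ for all $\tau$. Then $S$ is $r$-proximally smooth if and only if $d_S$ is $(K/(r-s),0)$-semiconvex on $U_s(S)$ for all $s\in]0,r[$. This is also equivalent to the local linear semiconvexity of $d_S$ on $U_r(S)$.*

(b) *If $\rho_X(\tau)$ is not $O(\tau^2)$, there is an $r$-proximally smooth set $S$ such that $d_S$ is not $(\sigma,0)$-semiconvex on $U_s(S)$ for any $\sigma\geq0$ and $s\in]0,r[$.*

*Proof* Assertion (a) follows from (a)⇔(b)⇔(c) in Theorem 1. For (b), use Remark 1 with $t=s/2$ and $\tau<s/2$. □

## 4 Prox-regular Approximation in Hilbert Spaces

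We first observe that sets close to a prox-regular set have a small defect.

**Proposition 2** *If $C\subset\mathcal H$ is $r$-prox-regular and $\mathrm{haus}(S,C)\le D<r$, then $\operatorname{def}_{r-D}(S)\le2D$.*

*Proof* Let $0<s<r-D$ and $x\in U_s(S)$. Then $d_C(x)<s+D$. Apply Theorem 1(b) to $C$ and use $|d_S-d_C|\le D$. □

We turn to the converse. In the next three lemmas we assume that
$$d_S\text{ is }(1,\varepsilon)\text{-semiconvex on }U_s(S),\qquad s\ge2,\qquad0<144\,\varepsilon s\le1,\tag{4}$$
and we set
$$s':=s-\tfrac12,\qquad\mu:=1-72\varepsilon\ge\tfrac34,\qquad\varepsilon':=2\varepsilon\big(3+\log_2\min\{n,1/\varepsilon\}\big).$$

The point of the first lemma is that the slope of $d_S$ drops by $O(\varepsilon)$. The argument used for (c)⇒(d) in Theorem 1 would only give $O(\sqrt\varepsilon)$.

**Lemma 3** *If $1/8\le d_S(x)\le s'$, then $\|\xi\|\ge\mu$ for all $\xi\in G(x)$. Moreover, there is a unit vector $h$ with $d_S'(x;h)\ge\mu$.*

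*Proof* Put $t:=d_S(x)$ and let $\xi\in G(x)$ with $\|\xi\|<1$. Take $\tau_k\downarrow0$ and $p_k\in S$ such that
$$\|x+\tau_k\xi-p_k\|^2\le d_S^2(x+\tau_k\xi)+\tau_k^2.$$
Write $x-p_k=t_ku_k$ with $\|u_k\|=1$, so that $t\le t_k\to t$. Expanding the left side and using (1) gives $t_k\langle u_k,\xi\rangle\le t\|\xi\|^2+\tau_k/2$. Therefore
$$\liminf_k\|u_k-\xi\|^2\ge1-\|\xi\|^2.\tag{5}$$

Put $\ell:=\sqrt{2\varepsilon}/3<1/2$ and $h_k:=\ell(u_k-\xi)/\|u_k-\xi\|$. The segment $[x-h_k,x+h_k]$ lies in $U_s(S)$. From (1) and from $d_S(x-h_k)\le\|t_ku_k-h_k\|$ we get
$$d_S(x+h_k)\le t+\langle\xi,h_k\rangle+\frac{\ell^2}{2t},\qquad d_S(x-h_k)\le t_k-\langle u_k,h_k\rangle+\frac{\ell^2}{2t}.$$
Adding these and using (4), we find
$$\ell\|u_k-\xi\|\le t_k-t+9\ell^2+2\varepsilon=t_k-t+4\varepsilon.$$
By (5), $1-\|\xi\|^2\le16\varepsilon^2/\ell^2=72\varepsilon$. Hence $\|\xi\|\ge\|\xi\|^2\ge\mu$.

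If $\xi_0$ is the element of least norm in $G(x)$, then (2) gives $d_S'(x;\xi_0/\|\xi_0\|)=\|\xi_0\|\ge\mu$. □

The second lemma adapts to Hilbert spaces the estimate of [5] on complements of offsets.

**Lemma 4** *If $E:=\mathrm{Exte}_{s'}(S)$ is nonempty, it is $\mu s'$-prox-regular.*

*Proof* Let $e\in E$ and $0\ne v\in N(E;e)$. Then $e$ is not interior to $E$, so $d_S(e)=s'$.

Suppose that $\langle\xi,h\rangle\ge0$ for all $\xi\in G(e)$. Let $\xi_0\neq0$ be the element of least norm in $G(e)$, and let $\alpha>0$. By (2), $d_S'(e;h+\alpha\xi_0)>0$, so $e+\tau(h+\alpha\xi_0)\in E$ for small $\tau>0$. This gives $\langle v,h+\alpha\xi_0\rangle\le0$, and hence $\langle v,h\rangle\le0$.

The convex cone $\mathbb R_+G(e)$ is closed, since $G(e)$ is weakly compact and does not contain $0$. By the bipolar theorem, $-v/\|v\|=\xi/\|\xi\|$ for some $\xi\in G(e)$. For $e'\in E$, inequality (1) gives $-2s'\langle\xi,e'-e\rangle\le\|e'-e\|^2$. Lemma 3 then yields
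$$\langle v,e'-e\rangle\le\frac{\|v\|}{2\mu s'}\|e'-e\|^2.\qquad\square$$

The third lemma handles points near $S$. Inequality (6) in its proof is of Hyers–Ulam type. It is obtained as in [6, 9], with Maurey's random averaging for the dimension-free bound.

**Lemma 5** *If $4\varepsilon'\le t:=d_S(x)\le1/8$, there is $c\in\mathcal H$ with*
$$\tfrac18\le d_S(c)\le\tfrac38\quad\text{and}\quad d_S(c)-\|c-x\|\ge t/2.$$

*Proof* The ball $V:=B[x,1]$ lies in $U_s(S)$. By (4), the function $g:=d_S+\frac12\|\cdot-x\|^2$ is $(0,\varepsilon)$-semiconvex on $V$. We claim that every convex combination $y=\sum\alpha_ip_i$ of points $p_i\in S\cap V$ satisfies
$$d_S(y)\le\sum\alpha_ig(p_i)+\varepsilon'.\tag{6}$$

Let $k:=\lceil2\log_2(1/\varepsilon)\rceil$, and let $\bar Y$ be the mean of $2^k$ independent random points, each equal to $p_i$ with probability $\alpha_i$. Iterating the midpoint inequality gives $\mathbb E\,g(\bar Y)\le\sum\alpha_ig(p_i)+k\varepsilon$. Also $\mathbb E\|\bar Y-y\|\le2^{-k/2}\le\varepsilon$. Since $d_S(y)\le g(\bar Y)+\|\bar Y-y\|$, we obtain (6) with error $2\varepsilon(1+\log_2(1/\varepsilon))$.

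Now let $n<\infty$. On any segment in $V$, let $M$ be the maximum of $g$ minus its affine interpolant. Apply the midpoint inequality at a maximizer, with the nearer endpoint as one end. This gives $M\le M/2+\varepsilon$, so $M\le2\varepsilon$. By Carathéodory's theorem in $\mathcal H\times\mathbb R$, we may assume that there are at most $n+2$ points $p_i$. Splitting them repeatedly into two halves gives (6) with error $2\varepsilon\lceil\log_2(n+2)\rceil$. The smaller of the two errors is at most $\varepsilon'$, which proves the claim.

By (6) and $t\le d_S(y)+\|x-y\|$,
$$\max_{\|\xi\|\le1}\sum\alpha_i\big(\langle\xi,x-p_i\rangle+g(p_i)\big)\ge t-\varepsilon'\ge\tfrac34t.$$
The minimax theorem on each finite family of points, together with weak compactness of the unit ball, provides $\xi$ with $\|\xi\|\le1$ and
$$\langle\xi,x-p\rangle+\tfrac12\|p-x\|^2\ge\tfrac34t\quad\text{for all }p\in S\cap V.\tag{7}$$
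Letting $\|x-p\|\to t$ gives $\|\xi\|\ge3/4-t/2>1/2$.

Put $c:=x+\xi/4$ and $R:=\|c-x\|\in[1/8,1/4]$. For $p\in S$,
$$\|p-c\|^2-R^2=\|p-x\|^2+\tfrac12\langle\xi,x-p\rangle.$$
This is at least $3t/8$ if $p\in V$, by (7), and at least $1/2$ otherwise. So $d_S^2(c)\ge R^2+3t/8$. On the other hand, $d_S(c)\le t+R\le3/8$. Therefore $d_S(c)-R\ge(3t/8)/(5/8)\ge t/2$. □

The approximation theorem needs only one enlargement of $S$ and one semiconvexity constant.

**Theorem 2** *Let $S\subset\mathcal H$ be nonempty and closed, and let $s,\lambda,\varepsilon>0$ satisfy $12\sqrt{\varepsilon s}\le\lambda\le s/2$. If $d_S$ is $(1/\lambda,\varepsilon)$-semiconvex on $U_s(S)$, there is an $(s-\lambda)$-prox-regular set $C\supset S$ such that*
$$\mathrm{haus}(S,C)\le336\,\frac{\varepsilon s}\lambda+8\varepsilon\log_2\min\Big\{n,\frac\lambda\varepsilon\Big\}.$$

*Proof* After a dilation we may take $\lambda=1$, so that (4) holds. Put
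$$E:=\mathrm{Exte}_{s'}(S),\qquad C:=\{x\in\mathcal H:\ d_E(x)\ge\mu s'\}.$$
Since $d_E\ge s'$ on $S$, we have $S\subset C$. If $E=\emptyset$, then $C=\mathcal H$. Otherwise, Lemma 4 and Proposition 1(c) show that $C$ is $\mu s'$-prox-regular. Note that $\mu s'\ge s'-72\varepsilon s\ge s-1$.

Let $x\in C$ with $t:=d_S(x)\ge4\varepsilon'$. As $x\notin E$, we have $t<s'$. There is a point $c$ with
$$1/8\le d_S(c)\le s'\quad\text{and}\quad d_S(c)-\|c-x\|\ge t/2.$$
Indeed, take $c=x$ if $t\ge1/8$, and use Lemma 5 otherwise. Lemmas 2 and 3, with $1/\mu-1\le96\varepsilon$, give
$$s'-72\varepsilon s\le d_E(x)\le\|c-x\|+\frac{s'-d_S(c)}\mu\le s'-\frac t2+96\varepsilon s.$$
So $t\le336\varepsilon s$. We conclude that $\mathrm{haus}(S,C)\le\max\{4\varepsilon',336\varepsilon s\}$, which implies the stated bound. □

## 5 Sharp Stability of the Characterization

We normalize $r=1$ in the examples. The first one is the entropy graph of [9], taken small enough that curvature cannot compensate for its nonconvexity.

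**Proposition 3** *Let $n\ge2$ and $0<\varepsilon\le48^{-2}$. There is a compact set $S\subset\mathcal H$ with $\operatorname{def}_1(S)\le\varepsilon$ and*
$$\Delta_{1/2}(S)\ge\max\Big\{\frac\varepsilon8,\ \frac\varepsilon{32}\log_2\min\{n,1/\varepsilon\}\Big\}.$$

*Proof* Let $k:=\min\{n,\lfloor1/(4\sqrt\varepsilon)\rfloor\}\ge2$. Since $\lfloor1/(4\sqrt\varepsilon)\rfloor\ge\varepsilon^{-1/4}$, it suffices to obtain $\Delta_{1/2}(S)\ge\frac\varepsilon8\log_2k$.

For a probability vector $\alpha\in\mathbb R^k$, put $H(\alpha):=-\sum\alpha_i\log_2\alpha_i$. Let $S$ be the set of all points $(\varepsilon k\alpha,\varepsilon H(\alpha))$. Its affine hull has dimension $k$, so we may regard $S$ as a subset of $\mathcal H$. It is classical that
$$0\le H\big(\tfrac{\alpha+\alpha'}2\big)-\tfrac12\big(H(\alpha)+H(\alpha')\big)\le1$$
(see [9, Proposition 2.6]). Thus midpoints of pairs of points of $S$ lie within $\varepsilon$ of $S$. By the triangle inequality, $d_S$ is $(0,\varepsilon)$-semiconvex on $\mathcal H$.

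Let $z$ be the barycenter of the $k$ points $v_i\in S$ corresponding to the vertices of the simplex. If $\|\alpha\|^2\le k^{-1/2}$, Jensen's inequality gives $H(\alpha)\ge\frac12\log_2k$. Otherwise, the squared distance from $\alpha$ to the uniform vector is $\|\alpha\|^2-1/k\ge k^{-1/2}/4$. Since $k^{3/4}\ge\log_2k$, the two cases together give
$$d_S(z)\ge\tfrac\varepsilon2\log_2k.\tag{8}$$

Suppose that $C$ is $\frac12$-prox-regular and that $D:=\mathrm{haus}(S,C)<\frac\varepsilon8\log_2k$. Then $t:=d_C(z)\le\varepsilon k+D<1/4$. If $t>D$, take $c$ from Proposition 1(b) at $z$. Averaging the inequalities $\|v_i-c\|^2\ge(\frac12-D)^2$ gives
$$(\tfrac12-D)^2\le(\tfrac12-t)^2+\varepsilon^2k^2.$$
In all cases, therefore, $t\le D+2\varepsilon^2k^2\le D+\varepsilon/8$. So $d_S(z)\le2D+\varepsilon/8$, contrary to (8). □

For the second example, let $n\ge3$ and write $\mathcal H=\mathbb C\times\mathbb R\times\mathcal H_0$. Fix
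$$0<\eta\le\frac1{960},\qquad R_0:=\frac1{1+3\eta},\qquad0<a\le\frac{R_0}2,\qquad b:=\sqrt{aR_0-a^2}\ge a.$$
Let $\Gamma$ be the image of the helix
$$\gamma(\tau):=(ae^{i\tau},b\tau,0),\qquad\tau\in\mathbb R,$$
whose radius of curvature is $R_0$. We put
$$N:=a^2+b^2=aR_0,\qquad\beta:=a^2/N=a/R_0\le1/2.$$
The curvature of $\Gamma$ exceeds $1$ by $3\eta$, but its defect is only quadratic in $\eta$.

**Lemma 6** *One has $\operatorname{def}_1(\Gamma)\le720\,a\eta^2$.*

*Proof* Set $A:=1-\cos\tau$, $B:=\tau^2-2A$, $J:=\tau-\sin\tau$ and $m:=\min\{\tau^2,1\}$. We first check that
$$F:=B(\tau^2+6A)-8J^2\ge m\tau^4/40.\tag{9}$$
We may assume $\tau>0$. If $\zeta:=\tau^2\le6$, Taylor's inequalities give
$$B\ge\frac{\zeta^2}{12}\Big(1-\frac\zeta{30}\Big),\qquad\tau^2+6A\ge4\zeta\Big(1-\frac\zeta{16}\Big),\qquad0\le J\le\frac{\tau^3}6\Big(1-\frac\zeta{24}\Big).$$
Hence $F\ge\frac{\zeta^3}3\big(\frac13-\frac{29\zeta}{720}\big)\ge\zeta^3/36$. If $\tau^2\ge6$, the elementary bound $\sin\tau\ge\tau-\tau^2/\pi$ gives
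$$F=\tau^4+4A(\tau^2-3A)-8J^2\ge(1-8/\pi^2)\tau^4.$$
This proves (9).

For $\tau\neq0$, put $M:=\tau^2-\beta B\in[\tau^2/2,\tau^2]$ and $Q:=\big(A^2+(1-\beta)J^2\big)^{1/2}$. The chord $\gamma(\tau)-\gamma(0)$ has squared length $NM$, and its component orthogonal to $\gamma'(0)$ has length $aQ$. Since $\beta\le1/2$,
$$M^2-4Q^2=(1-\beta)\big(2B\tau^2-(1+\beta)B^2-4J^2\big)\ge F/4.$$
By (9), it follows that $2Q\le M-m\tau^2/320$.

Let $v$ be a unit vector orthogonal to $\gamma'(0)$. Using $a=(1+3\eta)N$, we get
$$\|\gamma(\tau)-\gamma(0)-v\|^2-1\ge NM-2aQ\ge N\tau^2\Big(\frac m{320}-3\eta\Big).$$
The right side is nonnegative for $|\tau|\ge1$, and at least $-720N\eta^2$ for $|\tau|\le1$. As $N\le a$, we obtain $d_\Gamma(\gamma(0)+v)\ge1-720a\eta^2$.

Any $x\in\mathrm{Tube}_1(\Gamma)$ has a nearest point in $\Gamma$. By screw symmetry we may take it to be $\gamma(0)$. Then $x=\gamma(0)+d_\Gamma(x)v$ with $v$ as above, and Lemma 1 applies with $c=\gamma(0)+v$. For $x\in\Gamma$, the required inequality is trivial. □

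Correcting the helix costs more than its defect, because the excess of curvature accumulates along it. We show this by a curve-shortening argument.

**Lemma 7** *One has $\Delta_{1-\eta}(\Gamma)\ge a\eta/10$. If $a=R_0/2$, then $\Delta_{1-\eta}(\Gamma)\ge a\sqrt\eta/10$.*

*Proof* Put $\delta:=\eta/10$ for the first assertion and $\delta:=\sqrt\eta/10$ for the second. Let $\rho:=(1+\eta)R_0\le1-\eta$. Suppose that $C$ is $\rho$-prox-regular and that $\mathrm{haus}(\Gamma,C)<\delta a$. Then $C\subset\Omega:=U_{\delta a}(\Gamma)$.

*Step 1: a vector field.* For $x=(w,z,y)\in\Omega$, choose $\tau$ with $\|x-\gamma(\tau)\|<\delta a$. Writing $u:=|w|/a$, we have
$$|u-1|\le\delta,\qquad\|y\|\le\delta a,\qquad|\mathrm{Arg}(we^{-i\tau})|\le2\delta,\qquad|z/b-\tau|\le\delta.$$
So $\phi(x):=\mathrm{Arg}(we^{-iz/b})$ is smooth on $\Omega$, with $|\phi|\le3\delta$. Define
$$W(x):=\big(w,\,-2\beta b\,\phi(x),\,y\big).$$
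Both $W$ and $DW$ are bounded on $\Omega$. Since $\beta b=a\sqrt{\beta(1-\beta)}\le a/2$,
$$a^2u^2\le\|W(x)\|^2\le a^2(u^2+10\delta^2).\tag{10}$$
For $v=(v_1,v_2,v_3)\in\mathcal H$ we have $D\phi(x)v=\mathrm{Im}(v_1/w)-v_2/b$. Therefore
$$\langle DW(x)v,v\rangle\ge|v_1|^2+2\beta v_2^2+\|v_3\|^2-\frac2u\sqrt{\beta(1-\beta)}\,|v_1||v_2|.\tag{11}$$

*Step 2: monotonicity.* We claim that there is $\nu>0$ such that
$$\langle DW(x)v,v\rangle\ge\Big(\frac{\|W(x)\|}\rho+\nu\Big)\|v\|^2\quad\text{for all }x\in\Omega,\ v\in\mathcal H.\tag{12}$$

For the first assertion, bound the mixed term in (11) by $(1-\beta)|v_1|^2+\beta v_2^2/u^2$. The right side of (11) is then at least $\beta(1-3\delta)\|v\|^2$. By (10), $\|W\|/\rho\le\beta(1+2\delta)/(1+\eta)$. Since $(1-3\delta)(1+\eta)>1+2\delta$, inequality (12) follows.

For the second assertion, $\beta=1/2$ and $\rho=2a(1+\eta)$. The right side of (11) is at least $(1-\frac1{2u})\|v\|^2$. By (10) and $(1+\eta)^{-1}\le1-\eta/2$,
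$$1-\frac1{2u}-\frac{\|W\|}\rho\ \ge\ 1-\frac1{2u}-\frac u2-\frac{5\delta^2}{2u}+\frac{\eta u}4\ \ge\ \frac{\eta u^2-12\delta^2}{4u}\ \ge\ \frac\eta{10}.$$
This proves the claim.

*Step 3: shortening.* For small $\alpha>0$, define $\Psi:C\to C$ by $\Psi(x):=P_C(x-\alpha W(x))$. This map moves each point by at most $K:=2\alpha\sup_\Omega\|W\|$.

Let $c$ be a Lipschitz arc in $C$. By Proposition 1(a) and (12), almost everywhere,
$$\|(\Psi\circ c)'\|\le\frac{\|c'-\alpha DW(c)c'\|}{1-\alpha\|W(c)\|/\rho}\le\big(1-\alpha\nu+O(\alpha^2)\big)\|c'\|.$$
The term $O(\alpha^2)$ depends only on $\rho$ and on the bounds for $W$ and $DW$. Fix $\alpha$ so that $\Psi$ multiplies the length of every such arc by at most some $\theta<1$.

The arc $P_C\circ\gamma|_{[0,T]}$ has length at most $2\sqrt N\,T$, and its endpoints are at least $bT-2\delta a$ apart. Applying $\Psi$ to it $j$ times gives
$$bT-2\delta a-2jK\le2\sqrt N\,\theta^jT.$$
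Choose $j$ with $2\sqrt N\theta^j<b$ and let $T\to\infty$. This is a contradiction. □

We now combine these estimates. The worst-case distance is
$$\Phi(r,\varepsilon,\eta):=\sup\big\{\Delta_{r-\eta}(S):\ S\subset\mathcal H\text{ nonempty and closed},\ \operatorname{def}_r(S)\le\varepsilon\big\}.$$

**Theorem 3** *Let $\mathcal H$ have dimension $n\le\infty$, let $0<\varepsilon\le r/48^2$, and put $L:=\log_2\min\{n,r/\varepsilon\}$.*

(a) *If $24\sqrt{\varepsilon r}\le\eta\le r/2$, then*
$$\Phi(r,\varepsilon,\eta)\le672\,\frac{\varepsilon r}\eta+8\varepsilon L.$$

(b) *If $24\sqrt{\varepsilon r}\le\eta\le r/2$ and $n\ge3$, then*
$$\Phi(r,\varepsilon,\eta)\ge\frac1{8000}\Big(\frac{\varepsilon r}\eta+\varepsilon L\Big).$$

(c) *If $0\le\eta\le\sqrt{\varepsilon r}/20$ and $n\ge3$, then*
$$\Phi(r,\varepsilon,\eta)\ge\frac1{100}\,\varepsilon^{1/4}r^{3/4}.$$

*Proof* After a dilation we may assume $r=1$.

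(a) Apply Theorem 2 with $\lambda=\eta/2$ and $s=1-\eta/2$.

(b) Proposition 3 gives $\Phi\ge\varepsilon L/32$ and $\Phi\ge\varepsilon/8$. If $\eta>1/960$, the latter yields $\Phi\ge\varepsilon/(7680\eta)$. If $\eta\le1/960$, take the helix with $a=\varepsilon/(720\eta^2)\le R_0/2$. Lemmas 6 and 7 give $\Phi\ge\varepsilon/(7200\eta)$. In both cases, $(7680+32)\Phi\ge\varepsilon/\eta+\varepsilon L$.

(c) Since $\Phi$ is nonincreasing in $\eta$, we may take $\eta=\sqrt\varepsilon/20\le1/960$. Use the helix with $a=R_0/2\in[0.49,0.5]$. Lemma 6 gives $\operatorname{def}_1(\Gamma)\le360\eta^2\le\varepsilon$. Lemma 7 gives $\Delta_{1-\eta}(\Gamma)\ge0.049\sqrt\eta\ge\varepsilon^{1/4}/100$. □

**Remark 2** Taking $\eta=24\sqrt{\varepsilon r}$ makes both the Hausdorff error and the loss in the prox-regularity constant $O(\sqrt{\varepsilon r})$, independently of the dimension. By (b), this common order cannot be improved when $n\geq3$. By (c), an estimate of the form (a) cannot extend down to $\eta=\sqrt{\varepsilon r}/20$ when $n\geq3$. We have not determined the exact order of $\Phi$ below that threshold, nor whether the term $\varepsilon r/\eta$ is needed when $n\le2$. The numerical constants have not been optimized.
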